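# A short proof of the limit theorems for the distance between smoothed empirical and quantile processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csörgő and Horváth (1995) gave six limit theorems for the kernel-smoothed Bahadur–Kiefer process, at a point and on a compact subinterval of (0, 1), assuming a compactly supported kernel and a locally positive, smooth density. We prove them by one elementary argument, which uses no strong approximation, no Gaussian extreme value theory and none of Kiefer's theorems. Three of the printed statements need correction and are proved in corrected form. The argument also gives the limits at the critical bandwidths.

*Key words and phrases.* Bahadur–Kiefer process, smoothed quantiles, local empirical process, Poissonization.

## 1. Introduction

Let $F_n$ be the empirical distribution function of an independent sample $X_1,\dots,X_n$ from a continuous distribution function $F$. Write $Q_n$ and $Q$ for the left-continuous inverses of $F_n$ and $F$, put $f=F'$ where it exists, and let $\alpha_n=n^{1/2}(F_n-F)$. The remainder in the representation of Bahadur (1966) is
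$$\Delta_n(t)=\alpha_n(Q(t))-n^{1/2}f(Q(t))\big(Q(t)-Q_n(t)\big).$$
Throughout, $B$ is a Brownian bridge and $N$ is a standard normal variable independent of $B$. For positive and smooth $f$, the work of Kiefer (1967, 1970) gives
$$n^{1/4}|\Delta_n(t_0)|\to_{\mathscr D}Y:=|N|\,|B(t_0)|^{1/2},\tag{1.1}$$
$$n^{1/4}(\log n)^{-1/2}\sup_{a\le t\le b}|\Delta_n(t)|\to_{\mathscr D}\sup_{a\le t\le b}|B(t)|^{1/2}.\tag{1.2}$$
Given a kernel $K$, which may take negative values, and a bandwidth $h=h(n)>0$, put
$$\tilde F_n(x)=\int K(u)F_n(x+uh)\,du,\qquad \tilde Q_n(t)=\inf\{x:\tilde F_n(x)\ge t\},$$
$$\tilde\Delta_n(t)=n^{1/2}\big\{\tilde F_n(Q(t))-t-f(Q(t))\big(Q(t)-\tilde Q_n(t)\big)\big\}.\tag{1.3}$$
Mack (1987) and Ralescu (1996) studied the almost sure behaviour of $\tilde\Delta_n$. Its weak limits are the subject of Csörgő and Horváth (1995), cited below as CH. They treat three ranges of $h$, each at a point and uniformly. Their proofs rest on the approximation of Komlós, Major and Tusnády (1975), the Brownian modulus of continuity, Kiefer's theorem (1.2) and an extreme value theorem of Pickands (1969).

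We prove the six theorems together. Up to a Taylor term, $\tilde\Delta_n$ is an increment of the smoothed empirical process over an interval of random length. We round the rescaled length to one of finitely many values. For each value the increment is essentially a centred kernel density estimator with a fixed kernel, and so a sum of independent variables. Its variance gives the pointwise theorems, and its Laplace transform gives the uniform ones. The outside results used are Donsker's theorem, the Lindeberg central limit theorem and Doob's maximal inequality.

The individual devices are known. Viewing the remainder as an increment goes back to Bahadur and Kiefer; for its treatment through local empirical processes see Deheuvels and Mason (1992b) and Arcones (1996). Linearizing a smoothed quantile goes back to Nadaraya (1964). Lemma 4.2 is a crude oscillation inequality of the kind found in Stute (1982a) and Shorack and Wellner (1986). Lemma 5.1 is a weak form of the law of the logarithm of Stute (1982b). We prove it by Cramér's exponential tilting and by Poissonization, the latter as in Deheuvels and Mason (1992a) and Mason (2004). CH use a finite partition to freeze a random multiplier, and Lemma 5.2 applies that idea to the length of the increment. Without smoothing, Einmahl (1996) gave an elementary proof, free of strong approximation, of the lower bound in the almost sure version of (1.2).

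Sections 2 and 3 state the theorems, numbered as in CH. As printed there, Theorems 2.1, 2.3(i) and 3.3(i) are not correct in full, and we explain each change after the statement. Sections 4 and 5 contain the proofs.

## 2. Limits of $\tilde\Delta_n(t_0)$

Fix $0<t_0<1$ and put $x_0=Q(t_0)$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$. The basic conditions are:

C.1. $h\to0$;

C.2. $K$ is continuous on the real line;

C.3. $K$ vanishes outside a finite interval $[-A,A]$;

C.4. $\int K(u)\,du=1$;

C.5. $\int uK(u)\,du=0$.

For $0\le\lambda<\infty$ and real $y$, let
$$k_{\lambda,y}(v)=\int K(u)\big(I\{v\le\lambda u\}-I\{v\le\lambda u-y\}\big)\,du,\qquad \sigma_\lambda(y)=\|k_{\lambda,y}\|_2.\tag{2.1}$$
In particular, $\sigma_0(y)=|y|^{1/2}$.

**Theorem 2.1.** *Let C.1–C.5 hold, and let $f$ be positive and continuously differentiable near $x_0$. If $n^{1/2}h\to\lambda\in[0,\infty)$, then*
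$$n^{1/4}\tilde\Delta_n(t_0)\to_{\mathscr D}N f^{1/2}(x_0)\,\sigma_\lambda\big(B(t_0)/f(x_0)\big).\tag{2.2}$$
*For $\lambda=0$ this gives $n^{1/4}|\tilde\Delta_n(t_0)|\to_{\mathscr D}Y$.*

CH assert the limit $Y$ whenever $n^{1/2}h$ is bounded, but this fails for every $\lambda>0$. In that case $k_{\lambda,y}(v)=\lambda^{-1}\int_0^yK((v+s)/\lambda)\,ds$, so $\sigma_\lambda(y)\le\lambda^{-1/2}\|K\|_2|y|$. For $V\ge0$ independent of $N$, monotone convergence gives
$$\lim_{s\downarrow0}s^{-1}P\{|N|V\le s\}=(2/\pi)^{1/2}EV^{-1}.$$
This is finite for $V=|B(t_0)|^{1/2}$ and infinite for $V\le C|B(t_0)|$, so the two laws differ. The source of the discrepancy is the variance in their (4.19), which requires $\lambda=0$.

For larger bandwidths we add two conditions:

C.6. for an integer $r\ge2$, we have $\int u^iK(u)\,du=0$ for $1\le i<r$;

C.7. $K$ is continuously differentiable on $[-A,A]$.

Put $u_r=\int u^rK(u)\,du/r!$. (CH require $u_r\ne0$, which with C.5 forces $r\ge2$.) Define
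$$\beta=u_rf^{(r-1)},\qquad D=\frac{\beta\beta'}{f}-\frac{f'\beta^2}{2f^2}.\tag{2.3}$$

**Theorem 2.2.** *Let C.1–C.7 hold, and let $f$ be positive and $r$ times continuously differentiable near $x_0$. If $n^{1/2}h\to\infty$ and $n^{1/2}h^r\to c_0\in[0,\infty)$, then*
$$(nh)^{1/2}\tilde\Delta_n(t_0)\to_{\mathscr D}N\|K\|_2\,\frac{B(t_0)+c_0\beta(x_0)}{f^{1/2}(x_0)}.\tag{2.4}$$

In the remaining range, the error of $\tilde Q_n$ is governed by the bias.

**Theorem 2.3.** *Let C.1–C.7 hold, let $f$ be as in Theorem 2.2, and let $n^{1/2}h^r\to\infty$.*

(i) *If $n^{1/2}h^{r+1/2}\to c_0\in[0,\infty)$, then*
$$h^{1/2-r}\tilde\Delta_n(t_0)\to_{\mathscr D}N\|K\|_2\frac{\beta(x_0)}{f^{1/2}(x_0)}+c_0D(x_0).\tag{2.5}$$

(ii) *If $n^{1/2}h^{r+1/2}\to\infty$, then $n^{-1/2}h^{-2r}\tilde\Delta_n(t_0)\to_PD(x_0)$.*

In (2.14) of CH the normal term carries a further factor $(t_0(1-t_0))^{1/2}$. That factor should be deleted; their own (4.36) and (4.39)–(4.41) also lead to (2.5). Here and in the next section we use $r$ derivatives of $f$ where CH use $2r$ or $3r$, and one derivative of $K$ where they use two.

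## 3. Limits of $\sup_{a\le t\le b}|\tilde\Delta_n(t)|$

Fix $0<a<b<1$ and put $J=[Q(a),Q(b)]$. CH state their assumptions for $f(Q(t))$ and $f^{(j)}(Q(t))$ on an interval slightly larger than $[a,b]$. Positivity of $f(Q(t))$ rules out jumps of $Q$ there, so their assumptions on $f$ imply ours.

**Theorem 3.1.** *Let C.1–C.5 hold, and let $f$ be positive and continuously differentiable in a neighbourhood of $J$. If $n^{1/2}h\to\lambda\in[0,\infty)$, then*
$$\frac{n^{1/4}}{(\log n)^{1/2}}\sup_{a\le t\le b}|\tilde\Delta_n(t)|\to_{\mathscr D}\sup_{x\in J}f^{1/2}(x)\,\sigma_\lambda\Big(\frac{B(F(x))}{f(x)}\Big).\tag{3.1}$$
*For $\lambda=0$ the limit is $\sup_{a\le t\le b}|B(t)|^{1/2}$.*

CH treat $\lambda=0$, under the additional condition that $h\ge n^{-\nu}$ for some $\nu>0$.

**Theorem 3.2.** *Let C.1–C.7 hold, and let $f$ be positive and $r$ times continuously differentiable in a neighbourhood of $J$. If $n^{1/2}h\to\infty$ and $n^{1/2}h^r\to c_0\in[0,\infty)$, then*
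$$\Big(\frac{nh}{2\log(1/h)}\Big)^{1/2}\sup_{a\le t\le b}|\tilde\Delta_n(t)|\to_{\mathscr D}\|K\|_2\sup_{x\in J}\frac{|B(F(x))+c_0\beta(x)|}{f^{1/2}(x)}.\tag{3.2}$$

For still larger bandwidths the limits are constants.

**Theorem 3.3.** *Let C.1–C.7 hold, let $f$ be as in Theorem 3.2, and let $n^{1/2}h^r\to\infty$. Put $\tau_n=n^{1/2}h^{r+1/2}/(2\log(1/h))^{1/2}$.*

(i) *If $\tau_n\to c_0\in[0,\infty)$, then*
$$\frac{h^{1/2-r}}{(2\log(1/h))^{1/2}}\sup_{a\le t\le b}|\tilde\Delta_n(t)|\to_P\sup_{x\in J}\Big\{\|K\|_2\frac{|\beta(x)|}{f^{1/2}(x)}+c_0|D(x)|\Big\}.\tag{3.3}$$

(ii) *If $\tau_n\to\infty$, then $n^{-1/2}h^{-2r}\sup_{a\le t\le b}|\tilde\Delta_n(t)|\to_P\sup_J|D|$.*

The bandwidth conditions of part (ii) follow from (3.12) of CH. In part (i), CH assert (3.3) with $c_0=0$, assuming only $n^{1/2}h\to\infty$ and $n^{1/2}h^{r+1/2}=o(\log(1/h))$. Two changes are needed.

First, these conditions admit $h=n^{-1/(2r)}$. For this bandwidth the normings in (3.2) and (3.3) coincide and the limit is random, so $n^{1/2}h^r\to\infty$ has to be added.

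Second, they admit $\tau_n\to c_0$ for every finite $c_0$. By (3.3), the logarithm in their condition must therefore be replaced by its square root, unless $D\equiv0$ on $J$. Remark 5.1 covers that exceptional case.

All the proofs apply along subsequences. Every sequence $h\to0$ has a subsequence satisfying one of the bandwidth conditions of Section 2 and one of those of this section, so the two lists are exhaustive.

## 4. Proofs of Theorems 2.1–2.3

The three lemmas of this section serve all six theorems. In them $J=[Q(a),Q(b)]$, where $a=b=t_0$ is allowed. We use a scale $\varepsilon$ for the quantile error, a window $w$ and a continuous process $y_\infty$ on $J$:

| Case | Theorems | $\varepsilon$ | $w$ | $\varepsilon w^{-1/2}$ | $y_\infty$ |
|---|---|---|---|---|---|
| I | 2.1, 3.1 | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/4}$ | $B(F)/f$ |
| II | 2.2, 3.2 | $n^{-1/2}$ | $h$ | $(nh)^{-1/2}$ | $(B(F)+c_0\beta)/f$ |
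| III | 2.3, 3.3 | $h^r$ | $h$ | $h^{r-1/2}$ | $\beta/f$ |

In Case I we set $r=1$, so that $\beta=0$ by C.5. In every case $n^{-1/2}+h^r=O(\varepsilon)$, $w\to0$, and $w\ge n^{-1/2}$ for large $n$. In Cases II and III we also have $\varepsilon=o(w)$.

For $x=Q(t)\in J$, write $\tilde x=\tilde Q_n(t)$. Define
$$Z_n(z)=\int K(u)\alpha_n(z+uh)\,du,\qquad y_n(x)=\frac{x-\tilde x}{\varepsilon},\qquad S_n(x)=\frac{w^{1/2}}{\varepsilon}\big(Z_n(x)-Z_n(\tilde x)\big).$$
Donsker's theorem states that $\alpha_n$ converges weakly to $B(F)$ in the supremum norm. In particular $\sup|\alpha_n|=O_P(1)$, and the increments of $\alpha_n$ over distances $o_P(1)$ are uniformly $o_P(1)$.

**Lemma 4.1.** *Uniformly in $x=Q(t)\in J$,*
$$y_n(x)=\frac{n^{-1/2}\alpha_n(x)+h^r\beta(x)}{\varepsilon f(x)}+o_P(1),\tag{4.1}$$
*so that $y_n$ converges weakly to $y_\infty$ in the supremum norm. Also uniformly,*
$$\tilde\Delta_n(t)=\varepsilon w^{-1/2}S_n(x)+\begin{cases}O_P(n^{-1/2})&\text{in Cases I and II},\\ n^{1/2}h^{2r}\big(D(x)+o_P(1)\big)&\text{in Case III}.\end{cases}\tag{4.2}$$

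*Proof.* We have $\tilde F_n=F+n^{-1/2}Z_n+m_n$, where
$$m_n(z)=\int K(u)\big(F(z+uh)-F(z)\big)\,du$$
tends to zero uniformly on the line. Taylor's formula gives
$$m_n=h^r(\beta+o(1)),\qquad m_n'=h^r(\beta'+o(1))\tag{4.3}$$
uniformly near $J$. The function $\tilde F_n$ is continuous, with limits 0 at $-\infty$ and 1 at $+\infty$. Hence $\tilde F_n(\tilde x)=t=F(x)$, that is,
$$F(x)-F(\tilde x)=n^{-1/2}Z_n(\tilde x)+m_n(\tilde x).\tag{4.4}$$
The right side is uniformly $o_P(1)$, and $F$ increases strictly near $J$. Therefore $\sup_J|x-\tilde x|=o_P(1)$. It follows that $Z_n(\tilde x)=\alpha_n(x)+o_P(1)$, that $m_n(\tilde x)=h^r(\beta(x)+o_P(1))$, and that the left side of (4.4) is $(f(x)+o_P(1))\varepsilon y_n(x)$. This proves (4.1).

Substituting $t=\tilde F_n(\tilde x)$ in (1.3) and using (4.3), we find
$$\begin{aligned}\tilde\Delta_n(t)-\varepsilon w^{-1/2}S_n(x)&=n^{1/2}\big\{m_n(x)-m_n(\tilde x)+F(x)-F(\tilde x)-f(x)(x-\tilde x)\big\}\\&=n^{1/2}\big\{\varepsilon h^r\beta'(x)y_n(x)-\tfrac12\varepsilon^2f'(x)y_n^2(x)+o_P(\varepsilon^2)\big\}.\end{aligned}$$
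Now (4.2) follows from (4.1). □

It remains to study $S_n$. For a fixed $R>0$, let $J_n$ be the interval of points within $Rw$ of $J$, and put
$$\omega_n(\eta)=w^{-1/2}\sup\big\{|\alpha_n(z)-\alpha_n(z')|:\ z,z'\in J_n,\ |z-z'|\le\eta w\big\}.$$

**Lemma 4.2.** *There is $c>0$, depending only on $f$ and $J$, such that for each $\eta>0$, all large $n$ and $0<s\le\eta n^{1/4}$,*
$$P\{\omega_n(\eta)>s\}\le2\Big(1+\frac{|J_n|}{\eta w}\Big)e^{-cs^2/\eta}.$$

*Proof.* Write $\alpha_n=e_n(F)$, where $e_n$ is the empirical process of the uniform variables $F(X_i)$. Given the past at time $v$, the points exceeding $v$ are uniform on $(v,1)$. Hence $e_n(v)/(1-v)$ is a martingale.

Let $0<p\le1/2$ and $0<\theta\le n^{1/2}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $Ee^{\pm\theta e_n(p)}\le e^{\theta^2p}$. Apply Doob's inequality to $\exp\{\pm\theta(1-p)e_n(v)/(1-v)\}$ with $\theta=z/(4p)$. This gives
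$$P\Big\{\sup_{v\le p}|e_n(v)|>z\Big\}\le2e^{-\theta z/2+\theta^2p}=2e^{-z^2/(16p)},\qquad0<z\le4pn^{1/2}.\tag{4.5}$$
The increments of $e_n$ are stationary, so the same bound holds from any starting point.

Cut $J_n$ into intervals of length $\eta w$, the last possibly shorter. If $\omega_n(\eta)>s$, then on one of them $\alpha_n$ differs from its value at the left end by more than $z=sw^{1/2}/3$. Use (4.5) with $p=\bar f\eta w$, where $\bar f\ge1$ bounds $f$ near $J$. The result follows with $c=1/(144\bar f)$. □

We now compare $S_n$ with sums of independent variables. Put $k_y=k_{\lambda,y}$ in Case I and $k_y=yK$ in Cases II and III. These functions are bounded and have compact support. Let $\sigma(y)=\|k_y\|_2$. By Minkowski's inequality, on every bounded interval,
$$|\sigma(y)-\sigma(y')|\le C|y-y'|^{1/2}.\tag{4.6}$$
Define
$$G_n(x,y)=w^{-1/2}\int k_y\Big(\frac{z-x}{w}\Big)d\alpha_n(z)=\frac1{(nw)^{1/2}}\sum_{i=1}^n\Big\{k_y\Big(\frac{X_i-x}{w}\Big)-Ek_y\Big(\frac{X_i-x}{w}\Big)\Big\}.$$
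The next lemma is deterministic.

**Lemma 4.3.** *For every $M>0$ there are $R$ and $C$ with the following property. For each $0<\eta\le M$ and all large $n$,*
$$|S_n(x)-G_n(x',y)|\le C\omega_n(\eta)$$
*whenever $x,x'\in J$ and $y_n(x),y\in[-M,M]$ satisfy $|x-x'|\le\eta w$ and $|y_n(x)-y|\le\eta$.*

*Proof.* Take $R$ so large that all arguments of $\alpha_n$ below lie in $J_n$. The triangle inequality gives $\omega_n(s)\le(1+s/\eta)\omega_n(\eta)$ for all $s>0$.

In Case I, by (2.1) and Fubini's theorem,
$$\begin{aligned}w^{1/2}S_n(x)&=\int K(u)\{\alpha_n(x+uh)-\alpha_n(x+uh-y_n(x)w)\}\,du,\\ w^{1/2}G_n(x',y)&=\int K(u)\{\alpha_n(x'+u\lambda w)-\alpha_n(x'+u\lambda w-yw)\}\,du.\end{aligned}$$
Since $h/w\to\lambda$, corresponding arguments differ by at most $3\eta w$ for large $n$. Thus $|S_n(x)-G_n(x',y)|\le2\|K\|_1\omega_n(3\eta)$.

In Cases II and III, differentiation and integration by parts give
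$$G_n(z,y)=yw^{1/2}Z_n'(z)=-yw^{-1/2}\int K'(u)\alpha_n(z+uw)\,du.$$
By the mean value theorem, $S_n(x)=G_n(x^*,y_n(x))$ for some $x^*$ with $|x^*-x|\le M\varepsilon$, and $M\varepsilon\le\eta w$ for large $n$. Replacing $x^*$ by $x'$ costs at most $M\|K'\|_1\omega_n(2\eta)$. Since $\int K'=0$, replacing $y_n(x)$ by $y$ then costs at most
$$\eta\|K'\|_1\omega_n(A)\le(M+A)\|K'\|_1\omega_n(\eta).\qquad\square$$

**Proof of Theorems 2.1–2.3.** Take $J=\{x_0\}$ and omit the argument $x_0$. By (4.2), the table and the symmetry of $N$, all three theorems follow from
$$S_n\to_{\mathscr D}Nf^{1/2}\sigma(y_\infty).\tag{4.7}$$

A change of variables shows that
$$\operatorname{cov}(G_n(y),G_n(y'))\to f\int k_yk_{y'},\qquad \operatorname{cov}(G_n(y),\alpha_n)=O(w^{1/2}),$$
and the summands of these variables are uniformly $o(1)$. By the Lindeberg theorem and (4.1), $y_n$ and any finitely many $G_n(y)$ converge jointly in distribution. The limits of the $G_n(y)$ form a centred normal vector, with variances $f\sigma^2(y)$, that is independent of $y_\infty$.

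Fix $M$ and $\eta\le M$. Choose a step function $\pi:\mathbb R\to[-M,M]$ with finitely many jumps, none at an atom of $y_\infty$, such that $|\pi(y)-y|\le\eta$ on $[-M,M]$. The continuous mapping theorem gives
$$G_n(\pi(y_n))\to_{\mathscr D}Nf^{1/2}\sigma(\pi(y_\infty)).$$
Here $|J_n|=2Rw$. Hence Lemmas 4.2 and 4.3 give, for fixed $s>0$ and large $n$,
$$P\{|S_n-G_n(\pi(y_n))|>s\}\le P\{|y_n|>M\}+2(1+2R/\eta)e^{-cs^2/(C^2\eta)}.$$
Let $n\to\infty$, then $\eta\to0$, then $M\to\infty$. Since $\sigma$ is continuous, we obtain (4.7). □

## 5. Proofs of Theorems 3.1–3.3

Now let $a<b$, and put $L=\log(1/w)$. Then $L\to\infty$ and $L=O(\log n)$. Lemma 4.2 shows that, for every fixed $\eta>0$,
$$P\{\omega_n(\eta)>(2\eta L/c)^{1/2}\}=O(w)\to0.\tag{5.1}$$
The next lemma takes the place of the central limit theorem.

**Lemma 5.1.** *Suppose that $w=O(n^{-\kappa})$ for some $\kappa>0$. Fix a real $y$, a number $\eta>0$ and an interval $H\subset J$ of positive length. Let $H_n$ be the set of integer multiples of $\eta w$ in $H$. Then, for either sign,*
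$$\max_{x\in H_n}\frac{\pm G_n(x,y)}{(2Lf(x))^{1/2}}\to_P\sigma(y).$$

*Proof.* We may assume $\sigma(y)>0$, since otherwise these variables vanish almost surely. Divided by $\sigma(y)$, they are
$$\zeta_x=\sum_{i\le n}g_x(X_i)-nEg_x(X_1),\qquad g_x(z)=\frac{\pm k_y((z-x)/w)}{\sigma(y)(2Lnwf(x))^{1/2}}.$$
All estimates below are uniform in $x\in J$. We have $nEg_x^2(X_1)=(1+o(1))/(2L)$. Since $L=o(nw)$, we also have $\sup|g_x|=o(1/L)$.

Extend the sample to an infinite sequence, and let $\Pi$ be an independent Poisson variable with mean $n$. Put $\zeta_x^*=\sum_{i\le\Pi}g_x(X_i)-nEg_x(X_1)$. For fixed $\theta$, the inequality $v\le e^{v-1}$ and Taylor's formula give
$$Ee^{2L\theta\zeta_x}\le Ee^{2L\theta\zeta_x^*}=\exp\big\{nE\big(e^{2L\theta g_x(X_1)}-1-2L\theta g_x(X_1)\big)\big\}=e^{(\theta^2+o(1))L}.\tag{5.2}$$
For $\theta>1$, Markov's inequality yields $P\{\zeta_x>\theta\}\le w^{\theta^2+o(1)}$. As $H_n$ has $O(1/w)$ points, $P\{\max_{H_n}\zeta_x>\theta\}\to0$.

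For the lower bound, fix $0<\delta<1/2$. Considering $z\le1-2\delta$, $1-2\delta<z<1$ and $z\ge1$ in turn, we see that
$$e^{2L(1-\delta)z}\le e^{2L(1-2\delta)(z+\delta)}+e^{2L(1-\delta)}I\{z>1-2\delta\}+e^{2L(z-\delta)}.$$
Put $z=\zeta_x^*$ and take expectations. By (5.2), the left side gives $e^{(1-2\delta+\delta^2+o(1))L}$. The first and last terms on the right each give $e^{(1-2\delta+o(1))L}$, which is of smaller order. Therefore
$$P\{\zeta_x^*>1-2\delta\}\ge w^{1-\delta^2+o(1)}.$$
For some $c'>0$, the set $H_n$ contains at least $c'/w$ points whose functions $g_x$ have disjoint supports. The corresponding $\zeta_x^*$ are independent, because $\{X_i:i\le\Pi\}$ is a Poisson process. On the event $\{\Pi=n\}$ we have $\zeta_x^*=\zeta_x$. This event is independent of the sample and has probability at least $1/(en^{1/2})$. Hence
$$P\Big\{\max_{H_n}\zeta_x\le1-2\delta\Big\}\le en^{1/2}\exp\big(-w^{-\delta^2+o(1)}\big)\to0.\qquad\square$$

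The limit in Lemma 5.1 holds in probability, so it holds simultaneously for finitely many $y$. We may therefore choose $y$ after seeing the sample, and no independence from $y_n$ is required.

**Lemma 5.2.** *Suppose that $w=O(n^{-\kappa})$ for some $\kappa>0$. For every continuous function $\psi$ on $J$,*
$$\sup_J\big|(2L)^{-1/2}S_n+\psi\big|-\sup_J\big\{f^{1/2}\sigma(y_n)+|\psi|\big\}\to_P0.\tag{5.3}$$

*Proof.* Let $\delta>0$. By Lemma 4.1 there is $M\ge1$ such that $P\{\sup_J|y_n|>M\}<\delta$ for large $n$. Fix $0<\eta\le1$. The constants $C$ below may depend on $M$ but not on $\eta$.

Cut $J$ into finitely many intervals $H$ of equal length, and pick a point $x_H$ in each. Make them so short that $f^{1/2}$ and $\psi$ oscillate by at most $\eta$ on each. By Lemma 4.1 we can also arrange that, for large $n$, with probability at least $1-\delta$, the process $y_n$ oscillates by at most $\eta/2$ on all of them.

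Fix a finite $\eta/2$-net of $[-M,M]$. On an event of probability at least $1-2\delta$, we then have $\sup_J|y_n|\le M$, and each $H$ has a random net point $y_H$ with $|y_n-y_H|\le\eta$ on $H$. We work on this event.

For large $n$, every $x\in H$ is within $\eta w$ of some $x'\in H_n$, and $H_n\subset H$. Hence Lemma 4.3 and (5.1) give, for either sign,
$$(2L)^{-1/2}\Big|\sup_{x\in H}\pm S_n(x)-\max_{x'\in H_n}\pm G_n(x',y_H)\Big|\le C\eta^{1/2}+o_P(1).$$
Apply Lemma 5.1 to all the finitely many pairs of an interval and a net point. We obtain
$$\Big|\sup_H\pm(2L)^{-1/2}S_n-f^{1/2}(x_H)\sigma(y_H)\Big|\le C\eta^{1/2}+o_P(1).$$
Both signs are available, so $\sup_H|(2L)^{-1/2}S_n+\psi|$ is within $C\eta^{1/2}+o_P(1)$ of
$$f^{1/2}(x_H)\sigma(y_H)+|\psi(x_H)|.$$
By (4.6), the same is true of $\sup_H\{f^{1/2}\sigma(y_n)+|\psi|\}$. Take the maximum over $H$. Letting $n\to\infty$, then $\eta\to0$, then $\delta\to0$ proves (5.3). □

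**Proof of Theorems 3.1–3.3.** In Theorems 3.1, 3.2 and 3.3(i), the bandwidth conditions imply $w=O(n^{-1/(2r+2)})$. By (4.2), uniformly on $J$,
$$\frac{w^{1/2}}{\varepsilon(2L)^{1/2}}\tilde\Delta_n(t)=(2L)^{-1/2}S_n(x)+\psi(x)+o_P(1),\tag{5.4}$$
where $\psi=0$ in Cases I and II, and $\psi=c_0D$ in Case III. By Lemmas 5.2 and 4.1, the supremum of the absolute value converges in distribution to
$$\sup_J\{f^{1/2}\sigma(y_\infty)+|\psi|\}.$$
In Case I we have $2L=\log n$ and $\sigma=\sigma_\lambda$, which gives (3.1). In the other cases $\sigma(y)=\|K\|_2|y|$, which gives (3.2) and (3.3).

For Theorem 3.3(ii), use Lemma 4.3 with $x'=x$, $y=0$ and $\eta=M$. Since $G_n(x,0)=0$, it gives $\sup_J|S_n|\le C\omega_n(M)$ whenever $\sup_J|y_n|\le M$. Thus $\sup_J|S_n|=O_P(L^{1/2})$ by (5.1). Now (4.2) shows that, uniformly on $J$,
$$n^{-1/2}h^{-2r}\tilde\Delta_n(t)=D(x)+O_P(1/\tau_n)+o_P(1).\qquad\square$$

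**Remark 5.1.** In Case III, suppose that $f$ has $r+1$ continuous derivatives near $J$, as it does in CH. The $o(1)$ terms in (4.3) are then $O(h)$. The proof of Lemma 4.1 consequently gives the rate $O_P(h+n^{-1/2}h^{-r})$ both for $y_n-\beta/f$ and for the $o_P(1)$ term in (4.2). If $D\equiv0$ on $J$ and $n^{1/2}h^{r+1/2}=O(L)$, then (5.4) holds with $\psi=0$ and error $O_P(hL^{1/2}+h^{1/2})$, and still $w=O(n^{-1/(2r+2)})$. So in this exceptional case (3.3) holds, without its last term, under the logarithmic condition printed in CH.

**Remark 5.2.** Kiefer's theorems are consequences of the above. Take $K\ge0$ and $h=n^{-3}$. Then $F_n(x-Ah)\le\tilde F_n(x)\le F_n(x+Ah)$, so $|\tilde Q_n-Q_n|\le Ah$. With probability $1-O(1/n)$, no two observations near $J$ are within $2Ah$ of each other, and then $|\tilde F_n-F_n|\le1/n$ on $J$. Hence $\tilde\Delta_n-\Delta_n=O_P(n^{-1/2})$ uniformly on $[a,b]$. Theorems 2.1 and 3.1 thus yield (1.1) and (1.2), under their assumptions on $f$ and for $0<a<b<1$.
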